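# Rerooting and the Speed of Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The rerootings of a binary pairwise model describe the same distribution, but each has its own Gibbs sampler. We ask how the speeds of these samplers are related. If the uprooted model is balanced, then no rooting has relaxation time above 10 times that of the uprooted model, for any number of variables and any weights. Outside one cluster of nearly locked variables, all roots are then equally good up to a constant. If the uprooted model is almost balanced, then for a fixed number of variables rooting can at worst cube the relaxation time, and this exponent is attained. For 2-almost balanced models there is no bound. We also construct a fast uprooted model all of whose rootings are arbitrarily slow. The main tool is a clamping theorem: conditioning an attractive model on an assignment of probability $q$ multiplies its relaxation time by $O(1/q)$, which is the optimal order.

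## 1. Introduction

Weller (2016) showed that a binary pairwise model $M$ on $n$ variables is one of $n+1$ equivalent models $M_0=M,M_1,\dots,M_n$. Each comes from a symmetric *uprooted* model $M^+$ by clamping one variable, called the *root*. The accuracy of the Bethe approximation can depend heavily on the root. The LP relaxation on the triplet-consistent polytope TRI does not depend on it at all, and is said to be *universally rooted*.

We examine Gibbs sampling from this point of view. Every rooting is equally accurate in the limit, but the available moves differ. An update of $X_0$ in $M_k$ proposes to flip all variables of $M$ together, while the update of $X_k$ alone is lost. Thus rerooting exchanges one move for another. *How much can this exchange alter the speed of the sampler?*

Let $\tau_k$ be the relaxation time for $M_k$, and let $\tau_+$ be that for $M^+$, a benchmark which involves no choice of root. The answer follows the same hierarchy of sign patterns that Weller used for MAP inference.

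- If $M^+$ is **balanced**, then $\tau_k\le 10\,\tau_+$ for every $k$.
- If $M^+$ is **almost balanced**, then $\tau_k\le C_n\tau_+^3$ for every $k$, where $C_n$ depends only on $n$. The exponent 3 is attained at a root which makes the model an attractive chain.
- If $M^+$ is **2-almost balanced**, then $\tau_k$ can diverge while $n$ is fixed and $\tau_+$ stays bounded. For general $M^+$, this can happen at all roots simultaneously.
- In any model, two roots can both be much faster than $M^+$ only if their variables almost always agree or almost always disagree.

Hence on balanced models, Gibbs sampling is universally rooted up to constants, with essentially one exception.

**Contributions.** We fix definitions in §2. In §3 we bound the effect of clamping on any attractive model. We apply this to balanced $M^+$ in §4, and treat frustrated models in §5. Full proofs are in the Appendix.

**Related Work.** Rowland and Weller (2017) extended rerooting to higher-order models, and showed that TRI is the only universally rooted Sherali–Adams polytope. The effect of clamping on variational estimates was studied by Weller and Jebara (2014) and Weller and Domke (2016). We know of no earlier comparison of Gibbs samplers across roots.

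The usual way to compare samplers under different conditioning is through a two-sided bound on a density ratio (Holley and Stroock, 1987; Martinelli and Toninelli, 2010, Lemma 2.8). This loses a factor exponential in the total weight at the clamped variables. Since $X_0$ carries every singleton potential, the loss is typically exponential in $n$. Theorem 3 replaces it by 10. Decomposition theorems (Jerrum et al., 2004) work in the opposite direction to ours, passing from clamped models to the whole.

Closest in form to our clamping theorem is the work begun by Ding and Mossel (2014), on the *uniform* distribution conditioned on an increasing event of probability $q$. Fei and Ferreira Pinto (2025) bounded its relaxation time by $2/q$, and Chen and Peres (2026) obtained the optimal order of the mixing time for fixed $q$. Those results allow any increasing event but no interactions. Ours allows any attractive interactions but only clamping events.

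## 2. Preliminaries

A model on $X_1,\dots,X_n\in\{0,1\}$ has distribution $p(x)\propto e^{\theta(x)}$, with score

$$\theta(x)=\sum_i\theta_ix_i-\frac12\sum_{i<j}W_{ij}\Delta_{ij},\qquad \Delta_{ij}=\mathbb 1[x_i\ne x_j].$$

Its uprooted model $M^+$ has variables $X_0,\dots,X_n$, no singleton potentials, and extra weights $W_{0i}=-2\theta_i$. The distribution $p_+$ of $M^+$ is invariant under flipping all variables. The rooting $M_k$, with distribution $p_k$, is $M^+$ *clamped* (conditioned) to $X_k=0$. This event has probability $\frac12$, and clamping to $X_k=1$ gives an isomorphic model.

### 2.1. Attractive and Balanced Models

A model is *attractive* if all $W_{ij}\ge0$, with no condition on singleton potentials. It is *balanced* if flipping some set of variables makes it attractive. It is *almost balanced* if it becomes balanced on deleting one suitable variable, and *2-almost balanced* if two deletions suffice. Flipping variables only relabels the states of the Gibbs sampler.

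### 2.2. The Gibbs Sampler

We work in continuous time: each variable is resampled from its conditional distribution at rate 1. Let $P_t$ be the transition kernel. The Dirichlet form is

$$\mathcal E(f)=\sum_v \mathbb E_p\big[\mathrm{Var}(f\mid X_{-v})\big]=\sum_{\{x,y\}}c(x,y)\,(f(x)-f(y))^2,\qquad c(x,y)=\frac{p(x)p(y)}{p(x)+p(y)},$$

where the last sum is over *adjacent* configurations, which differ in one variable. The *relaxation time*, or inverse spectral gap, is

$$\tau(M)=\max_{f\text{ nonconstant}}\mathrm{Var}_p(f)/\mathcal E(f).$$

Taking $f=X_1$ shows that $\tau(M)\ge1$. See Levin and Peres (2017) for background.

**Notation.** We write $\tau_k=\tau(M_k)$ and $\tau_+=\tau(M^+)$, and $p(f)$ for the mean of $f$. The constant configurations are $\mathbf 0$ and $\mathbf 1$, and $\bar x=\mathbf 1-x$. The order $\le$ and the operations $\wedge,\vee$ are coordinatewise.

## 3. Clamping an Attractive Model

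In this section, $M$ is attractive and $S$ is a proper subset of its variables. Let $M'$ be the result of clamping $X_S=a$, and let $q=p(X_S=a)$.

**Theorem 1.** *If $a$ is constant, then $\tau(M')\le 5\,\tau(M)/q$. For arbitrary $a$, $\tau(M')\le25\,\tau(M)/q$.*

The order $1/q$ is best possible, even with three variables (§8.1). The proof applies equally to any strictly positive log-supermodular distribution.

The idea is that clamping to 1 pushes the sampler upward, so that it reaches every increasing set at least as soon as before. Downward travel may become slower, and coupling gives no control over it. We use reversibility, through a capacitary inequality, to show that the upward estimates alone bound the relaxation time.

There is a companion result for mixing. Let $o_M(t)=P_t(\mathbf 0,\mathbf 1)/p(\mathbf 1)$. For attractive models, $1-o_M(t)$ is the separation distance from either constant start.

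**Theorem 2.** *For all $t$, we have $o_{M'}(t)\ge q\,o_M(t)$.*

*Further, suppose that at time $T$ the sampler for $M$ is within total variation distance $\frac14$ of $p$ from both constant starts. Then for every integer $m\geq 1$, at time $2mT$ the sampler for $M'$ is within $e^{-mq/4}$ of equilibrium from either constant start, and within $ne^{-mq/4}$ from any start.*

## 4. Rooting a Balanced Model

Rooting is clamping with $q=\frac12$. After flipping variables to make $M^+$ attractive, Theorem 1 gives the following.

**Theorem 3** (No bad roots)**.** *If $M^+$ is balanced, then $\tau_k\le10\,\tau_+$ for every $k$.*

Likewise, by Theorem 2, rooting a balanced model increases its worst-case mixing time by at most a factor $O(\log n)$. These results cover every attractive $M$ whose singleton potentials share a sign.

### 4.1. How Many Roots Can Be Good?

Let $\delta_{ij}=\min\{p_+(X_i=X_j),\,p_+(X_i\ne X_j)\}$, which is small when $X_i$ and $X_j$ are nearly locked together. The next bound is an instance of the standard two-block variance argument, and needs no assumption on signs.

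**Lemma 4.** *For any $M^+$ and any $i\ne j$, we have $\tau_i+\tau_j\ge2\delta_{ij}\tau_+$.*

Theorem 3 and Lemma 4 together yield our main conclusion for balanced models.

**Theorem 5** (Gibbs sampling is nearly universally rooted)**.** *Let $M^+$ be balanced and let $\delta>0$. Then*

$$\delta\,\tau_+\le\tau_k\le10\,\tau_+$$

*for all roots $k$ outside a set $K$ in which every two distinct roots satisfy $\delta_{ij}<\delta$. Moreover, for every $k$ and all $i\neq j$,*

$$\tau_k\le 5(\tau_i+\tau_j)/\delta_{ij}.$$

*Proof.* Take $K=\{k:\tau_k<\delta\tau_+\}$ and apply the two preceding results. □

Thus two fast roots which are not locked force every root to be fast. If all $\delta_{ij}\ge\delta$, then $K$ contains at most one root.

The exception does occur. Let $M$ have no edges and all $\theta_i=1$, so that $M^+$ is a star (compare Choi, 2026). Then $\tau_0=1$. In $M^+$, the function $X_0$ has variance $\frac14$, while

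$$\mathcal E(X_0)\le\tfrac14\sum_x\sqrt{p_0(x)p_0(\bar x)}=\tfrac14\cosh(\tfrac12)^{-n}.$$

So $\tau_+\ge\cosh(\frac12)^n$. All $\delta_{ij}$ exceed a positive constant, hence every root other than $X_0$ is exponentially slow.

## 5. Rooting a Frustrated Model

Without balance, we compare energy barriers. The *energy* of a configuration is $H(x)=\max_y\theta(y)-\theta(x)$, which vanishes exactly at MAP configurations. A *walk* is a sequence of configurations, each equal or adjacent to the last. Its *height* is its largest energy. Let $\Phi(x,y)$ be the least height of a walk joining $x$ and $y$. The *depth* of the model is

$$D=\max_{x,y}\big[\Phi(x,y)-H(x)-H(y)\big]\ge0.$$

Write $D_k$ and $D_+$ for the depths of $M_k$ and $M^+$. The following is a version, with explicit constants, of a result of Holley and Stroock (1988).

**Lemma 6.** *A model with $N$ variables and depth $D$ satisfies $8^{-N}e^D\le\tau\le8^Ne^D$.*

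In the examples below, we fix an energy $H$ and consider the models with energy $\beta H$ for $\beta>0$. This multiplies all depths by $\beta$.

### 5.1. Almost Balanced Models

**Theorem 7.** *If $M^+$ is almost balanced, then for every $k$,*

$$D_k\le3D_+,\qquad\text{and hence}\qquad\tau_k\le8^{4n+3}\,\tau_+^3.$$

*The exponent is optimal: there are almost balanced $M^+$ on 9 variables with $\tau_+=\Theta(e^{\beta})$ and $\tau_0=\Theta(e^{3\beta})$, for which $M_0$ is an attractive chain.*

Suppose that $M_0$ is attractive. A walk in $M^+$ may flip $X_0$, and so travel for a while with all singleton potentials reversed. We convert each such stretch into a walk in $M_0$ by taking a coordinatewise median of three configurations. Each of the three can contribute $D_+$ to the energy.

The example shows that an attractive rooting, which is ideal for MAP inference, can be a poor choice for sampling.

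### 5.2. Beyond Almost Balanced Models

**Theorem 8.**

*(i) There are 2-almost balanced $M^+$ on 7 variables with $\tau_+=O(1)$ and $\tau_0=\Omega(e^\beta)$.*

*(ii) There are $M^+$ on 16 variables with $\tau_+=O(1)$ and $\tau_k=\Omega(e^{2\beta})$ for every $k$.*

The LP relaxation on TRI is tight for the models in (i), by Theorem 4 of Weller (2016).

The model in (ii) behaves like two meshed gears. Its MAP configurations form one cycle, along which the first gear turns three times and the second five times. Clamping any variable cuts this cycle into several arcs.

### 5.3. Remarks

**Sampling without a root.** One may run the sampler on $M^+$ and report $(\mathbb 1[X_j\ne X_0])_{j=1}^n$. This is the familiar projection onto orbits of the global flip, see Choi (2026). It is a reversible chain for $p_0$, and its relaxation time $\tau_*$ is obtained by restricting the definition of $\tau_+$ to flip-invariant $f$. By (3) in the Appendix,

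$$\tau_*\le\min\{\tau_+,\tau_0,\dots,\tau_n\}.$$

Theorem 8(ii) shows that its advantage over even the best root is unbounded.

## 6. Conclusion

For a fixed number of variables, the worst-case exponent relating $\tau_k$ to $\tau_+$ is $1$, $3$ or $\infty$ for balanced, almost balanced or 2-almost balanced $M^+$, respectively. In the balanced case the bound is also independent of the number of variables, and all roots outside one nearly locked cluster are equivalent up to constants.

Two questions remain open. We do not know whether the constant 10 in Theorem 3 can be lowered to 1. Also, the prefactor in Theorem 7 is exponential in $n$, so that bound is informative mainly for strong weights. We do not know whether a polynomial prefactor suffices.

---

# APPENDIX

This appendix contains:

- In §7, proofs of Theorems 1 and 2, and of Lemma 4.
- In §8, proofs of Lemma 6 and of Theorems 7 and 8, and the example showing that $1/q$ is optimal.

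## 7. Proofs from sections 3 and 4

We use the standard *monotone coupling*. All copies of the sampler share their update times. At an update of $X_v$ they share a uniform $U\in[0,1]$, and each sets $X_v=1$ iff $U$ is at most its conditional probability of $X_v=1$. In an attractive model, this probability is increasing in the other variables. Hence ordered copies remain ordered, and $P_t$ preserves increasing functions.

If $S$ is clamped to 1, we view the sampler for $M'$ as living on the face $F=\{x:x_S=\mathbf 1\}$ and ignoring updates in $S$. A copy for $M'$ which starts above a copy for $M$ then stays above it.

**Notation.** We write $\nu$, $\mathcal E'$ and $P'_t$ for the distribution, Dirichlet form and kernel of $M'$.

### 7.1. Relaxation time after clamping

**Lemma 9.** *Let $S$ be clamped to 1, and let $B$ be a nonempty increasing subset of $F$. If $g:F\to\mathbb R$ vanishes on $B$, then*

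$$\mathcal E'(g)\ge\kappa\,\nu(B)\,\nu(g^2),\qquad\text{where }\kappa=q/\tau(M).\tag{1}$$

*Proof.* We may assume $B\ne F$. Let $\lambda$ be the minimum of $\mathcal E(u)/p(u^2)$ over nonzero $u:\{0,1\}^n\to\mathbb R$ which vanish on $B$. Define $\lambda'$ similarly for $M'$.

For such $u$, Cauchy–Schwarz gives $p(u)^2\le(1-p(B))\,p(u^2)$. Thus $\mathrm{Var}_p(u)\ge p(B)p(u^2)$, and

$$\lambda\ge p(B)/\tau(M)=\kappa\,\nu(B).$$

The semigroup for $M$ killed on $B$ is self-adjoint, with $L^2(p)$ operator norm $e^{-\lambda t}$. Its $L^\infty$ operator norm is the maximum, over starting states, of the probability of avoiding $B$ up to time $t$. Norms on a finite-dimensional space are equivalent, so this maximum is $e^{-\lambda t+O(1)}$ as $t\to\infty$. The same holds for $M'$ and $\lambda'$.

Couple the two samplers from the same state of $F$. The set $B$ is increasing in $\{0,1\}^n$, so the sampler for $M'$ reaches $B$ no later than the sampler for $M$. Therefore $\lambda'\ge\lambda$. □

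**Theorem 1.** *If $a$ is constant, then $\tau(M')\le5\tau(M)/q$. For arbitrary $a$, $\tau(M')\le25\tau(M)/q$.*

*Proof.* It suffices to treat $a=\mathbf 1$. The case $a=\mathbf 0$ follows by flipping all variables. A general $a$ is imposed in two stages, first its ones and then its zeros. The intermediate model is attractive, and the probabilities of the two stages multiply to $q$.

*Step 1: an increasing eigenfunction.* This argument is due to Peres (Nacu, 2003, Lemma 3). Let $\tau'=\tau(M')$, and let $\varphi$ be an eigenfunction belonging to the spectral gap $1/\tau'$. For large $L$, both $\varphi+L\sum_vx_v$ and $L\sum_vx_v$ are increasing. At least one of them, say $\psi$, has a nonzero projection $f$ onto the eigenspace of the gap. The increasing functions $e^{t/\tau'}(P'_t\psi-\nu(\psi))$ converge to $f$. Hence $f$ is increasing and nonconstant, and $\mathrm{Var}_\nu(f)=\tau'\mathcal E'(f)$.

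Subtract from $f$ its least value $z$ such that $\nu(f\le z)\ge\frac45$. Then

$$\nu(f\le0)\ge\tfrac45,\qquad\nu(f\ge0)\ge\tfrac15.$$

Put $h=\max(f,0)$ and $\ell=\max(-f,0)$.

*Step 2: the negative part.* The function $\ell$ vanishes on the increasing set $\{f\ge0\}$. By (1),

$$\nu(\ell^2)\le(5/\kappa)\,\mathcal E'(\ell).$$

*Step 3: the positive part.* We prove the same bound for $h$. The computation is a form of Maz'ya's capacitary inequality (see Schlichting and Slowik, 2019), and we include it in full. Assume that $b=\max h>0$. For $s,t\in(0,b]$, define

$$J(s)=\sum_{\substack{x,y\text{ adjacent}\\h(x)<s\le h(y)}}c'(x,y)\,(h(y)-h(x)),\qquad R(t)=\int_0^t\frac{ds}{J(s)},$$

where $c'$ denotes the coefficients in $\mathcal E'$, and set $R(0)=0$. Since $F$ is connected, $J$ is a positive step function. Also $\int_0^bJ=\mathcal E'(h)$.

Let $g_t=R(t)-R(\min(h,t))$. Consider adjacent $x,y$ with $h(x)<h(y)$, and let $I=(h(x),h(y)]\cap(0,t]$. By Cauchy–Schwarz,

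$$(g_t(x)-g_t(y))^2=\Big(\int_IJ^{-1}\Big)^2\le(h(y)-h(x))\int_IJ^{-2}.$$

Multiplying by $c'(x,y)$ and summing gives $\mathcal E'(g_t)\le\int_0^tJ\cdot J^{-2}=R(t)$.

Now $g_t$ vanishes on the increasing set $\{h\ge t\}$, and equals $R(t)$ on $\{f\le0\}$. So (1) gives $R(t)\ge\kappa\,\nu(h\ge t)\cdot\frac45R(t)^2$, that is,

$$\nu(h\ge t)\le\frac{5}{4\kappa R(t)}.\tag{2}$$

Another use of Cauchy–Schwarz gives $(t^2/2)^2\le R(t)\int_0^ts^2J(s)\,ds$. Combining this with (2),

$$\nu(h^2)=\int_0^b2t\,\nu(h\ge t)\,dt\le\frac{10}{\kappa}\int_0^b t^{-3}\int_0^ts^2J(s)\,ds\,dt\le\frac5\kappa\int_0^bJ(s)\,ds=\frac5\kappa\,\mathcal E'(h).$$

*Step 4: conclusion.* Comparing terms for each adjacent pair shows that $\mathcal E'(h)+\mathcal E'(\ell)\le\mathcal E'(f)$. Hence

$$\mathrm{Var}_\nu(f)\le\nu(h^2)+\nu(\ell^2)\le(5/\kappa)\,\mathcal E'(f),$$

and so $\tau'\le5/\kappa$. □

### 7.2. Mixing after clamping

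*Proof of Theorem 2.* Suppose first that $a=\mathbf 1$, and couple the two samplers from their least configurations. Whenever the sampler for $M$ is at $\mathbf 1$, so is the sampler for $M'$. Thus

$$o_{M'}(t)\,\nu(\mathbf 1)\ge o_M(t)\,p(\mathbf 1)=q\,o_M(t)\,\nu(\mathbf 1).$$

By reversibility, $o_M(t)=P_t(\mathbf 1,\mathbf 0)/p(\mathbf 0)$, so the case $a=\mathbf 0$ is symmetric. Clamping in two stages gives the inequality for any $a$.

The rest uses standard properties of separation (Peres and Winkler, 2013; Levin and Peres, 2017), which we verify for any attractive model. Since $y\mapsto P_t(y,\mathbf 1)$ is increasing,

$$P_t(\mathbf 1,y)=p(y)P_t(y,\mathbf 1)/p(\mathbf 1)\ge o(t)\,p(y).$$

Similarly $P_t(\mathbf 0,y)\ge o(t)p(y)$. Hence these two laws are within total variation distance $1-o(t)$ of $p$ and of each other.

In the monotone coupling, the copies started at $\mathbf 0$ and $\mathbf 1$ therefore differ at any given variable with probability at most $1-o(t)$. They sandwich all other copies, so the distance from any start is at most $n(1-o(t))$.

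Write $P_t(\mathbf 0,\cdot)=o(t)p+r$, where $r\ge0$ has mass $1-o(t)$. Applying $P_s$ and evaluating at $\mathbf 1$ gives $o(t+s)\ge o(t)+(1-o(t))\,o(s)$. Thus $1-o$ is submultiplicative.

Finally, by reversibility and Cauchy–Schwarz,

$$o_M(2T)=\sum_y\frac{P_T(\mathbf 0,y)P_T(\mathbf 1,y)}{p(y)}\ge\Big(\sum_y\min\{P_T(\mathbf 0,y),P_T(\mathbf 1,y)\}\Big)^2\ge\frac14.$$

It follows that $1-o_{M'}(2mT)\le(1-q/4)^m\le e^{-mq/4}$. □

### 7.3. Two roots

**Lemma 4.** *For any $M^+$ and any $i\ne j$, we have $\tau_i+\tau_j\ge2\delta_{ij}\tau_+$.*

*Proof.* Let $\sigma_k=1-2X_k$, which has mean 0 and norm 1 in $L^2(p_+)$. For $f$ of mean 0, put $a_k=p_+(f\sigma_k)$, so that $\mathbb E[f\mid X_k]=a_k\sigma_k$. Apply the definition of $\tau_k$ conditionally on each value of $X_k$, and average. This gives

$$p_+(f^2)-a_k^2=\mathbb E\,\mathrm{Var}(f\mid X_k)\le\tau_k\sum_{v\ne k}\mathbb E\,\mathrm{Var}(f\mid X_{-v})\le\tau_k\,\mathcal E(f).\tag{3}$$

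If $f$ is flip-invariant then $a_k=0$, which proves the remark in §5.3.

Now choose $f$ of norm 1 with $\mathcal E(f)=1/\tau_+$. The Gram matrix of $\sigma_i,\sigma_j$ has largest eigenvalue $1+|p_+(\sigma_i\sigma_j)|=2-2\delta_{ij}$. Hence $a_i^2+a_j^2\le2-2\delta_{ij}$. Adding (3) for $k=i$ and $k=j$ completes the proof. □

## 8. Proofs from section 5

### 8.1. Depth

**Lemma 6.** *A model with $N$ variables and depth $D$ satisfies $8^{-N}e^D\le\tau\le8^Ne^D$.*

*Proof.* Write $p=e^{-H}/Z$, where $1\le Z\le2^N$. Each $c(x,y)$ lies between $\frac12\min\{p(x),p(y)\}$ and $\min\{p(x),p(y)\}$.

For the upper bound, join distinct $x,y$ by a self-avoiding walk of height $\Phi(x,y)$. It has fewer than $2^N$ steps, each with $c\ge e^{-\Phi(x,y)}/(2Z)$. By Cauchy–Schwarz,

$$p(x)p(y)(f(x)-f(y))^2\le2^{N+1}e^D\,\mathcal E(f).$$

Summing over at most $2^{2N-1}$ unordered pairs gives $\mathrm{Var}_p(f)\le8^Ne^D\mathcal E(f)$.

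The lower bound follows from $\tau\ge1$ if $D=0$. Otherwise let $x,y$ attain $D$, so that $\Phi=\Phi(x,y)$ exceeds both $H(x)$ and $H(y)$. Let $A$ be the component of $x$ in $\{H<\Phi\}$. Then $y\notin A$, so $\mathrm{Var}_p(\mathbb 1_A)\ge p(x)p(y)$. At most $4^N$ adjacent pairs leave $A$, and each has $c\le e^{-\Phi}/Z$. Thus $\tau\ge e^D/(4^NZ)\ge8^{-N}e^D$. □

Say that a configuration *descends* to another if some walk leads from the first to the second without ever increasing the energy. We use two immediate consequences of the definition of depth.

- If every configuration descends to a MAP configuration, and all MAP configurations are joined at height at most $d$, then $D\le d$.
- If every walk between two given MAP configurations has height at least $d$, then $D\ge d$.

**Optimality of $1/q$ in Theorem 1.** Take the attractive model with energy $\beta H$, where $H=(x_1\vee x_2)+\Delta_{23}$. Setting $x_1,x_2,x_3$ to 0 in that order never increases $H$. So the depth is 0, and $\tau(M)=\Theta(1)$. The event $X_1=1$ has probability $q=\Theta(e^{-\beta})$. Clamping to it leaves energy $\beta\Delta_{23}$, of depth $\beta$. Hence $\tau(M')=\Theta(e^\beta)=\Theta(\tau(M)/q)$.

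### 8.2. The cubic bound

*Proof of Theorem 7, upper bound.* Relabel and flip variables so that $M_0$ is attractive. Let $H$ be its energy, and let $D=D_+$. In $M^+$, the configuration $(0,x)$ has energy $H(x)$, and $(1,x)$ has energy $H(\bar x)$.

Since $H$ is submodular and nonnegative,

$$H(x\vee y)\le H(x)+H(y),\qquad H(x\wedge y)\le H(x)+H(y).\tag{4}$$

The coordinatewise median is $\mathrm{med}(x,y,z)=(x\wedge y)\vee((x\vee y)\wedge z)$. By (4) and submodularity,

$$H(\mathrm{med}(x,y,z))\le H(x\wedge y)+H(x\vee y)+H(z)\le H(x)+H(y)+H(z).\tag{5}$$

With the other arguments fixed, each of $\vee$, $\wedge$ and $\mathrm{med}$ maps walks to walks.

*Step 1: split a walk in $M^+$.* Let $H(x^*)=0$. The MAP configurations $(0,x^*)$ and $(1,\overline{x^*})$ of $M^+$ are joined by a walk of height at most $D$. Let $s_1,\dots,s_m$ be the values of $(X_1,\dots,X_n)$ at the successive steps where $X_0$ flips. Then $m$ is odd, and $H(s_j)\le D$ for all $j$.

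Complement the stretches on which $X_0=1$. We obtain walks in $M_0$, each of height at most $D$:

- from $x^*$ to $s_1$;
- from $s_j$ to $s_{j+1}$, for even $j<m$;
- from $\bar s_j$ to $\bar s_{j+1}$, for odd $j<m$;
- from $\bar s_m$ to $x^*$.

*Step 2: join $\mathbf 0$ to $\mathbf 1$ in $M_0$.* For odd $j<m$, apply the map $z\mapsto\mathrm{med}(s_j,s_{j+1},z)$. It sends $\bar s_j$ to $s_{j+1}$, and $\bar s_{j+1}$ to $s_j$. By (5), the resulting walk has height at most $3D$. Concatenating, we join $x^*$ to $s_m$ at height at most $3D$.

Apply $z\mapsto z\vee x^*$ to this walk. By (4), this joins $x^*$ to $s_m\vee x^*$ at height at most $3D$. Next apply $z\mapsto z\vee s_m$ to the walk between $x^*$ and $\bar s_m$. This joins $s_m\vee x^*$ to $\mathbf 1$ at height at most $2D$.

The same argument with $\wedge$ joins $x^*$ to $\mathbf 0$. Hence there is a walk $r$ between $\mathbf 1$ and $\mathbf 0$ of height at most $3D$.

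*Step 3: bound the depth at each root.* For any $x$, the walk $x\wedge r$ joins $x$ to $\mathbf 0$ at height at most $H(x)+3D$. This proves $D_0\le3D$.

Now let $k\ge1$, and consider a configuration $(x_0,x)$ with $x_k=0$. If $x_0=0$, follow $(0,x\wedge r)$ to $(0,\mathbf 0)$. If $x_0=1$, follow $(1,x\wedge\bar r)$ to $(1,\mathbf 0)$. The energies along this second walk are $H(\bar x\vee r)\le H(\bar x)+3D$.

Both walks keep $x_k=0$, and rise at most $3D$ above their starting energy. Their endpoints $(0,\mathbf 0)$ and $(1,\mathbf 0)$ are adjacent in $M_k$. Hence $D_k\le3D$.

Finally, Lemma 6 gives $\tau_k\le8^ne^{3D}\le8^n(8^{n+1}\tau_+)^3$. □

### 8.3. A fan and a wheel

Both examples use the term

$$\Gamma_{ab}=\tfrac12(\Delta_{ab}+\Delta_{0a}-\Delta_{0b}),$$

which is half the slack in one of the triangle inequalities defining TRI. It equals 1 if $x_a\ne x_b$ and $x_a\ne x_0$, and is 0 otherwise.

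We group the variables other than $X_0$ into *pairs* $(2i-1,2i)$. A pair is *split* if its two values differ. Each pair has one $\Gamma$ term, so $X_0$ can be flipped at no cost whenever no pair is split.

*Proof of Theorem 7, optimality.* On $X_0,\dots,X_8$, take

$$H=\sum_{j=1}^7\Delta_{j,j+1}+2(\Gamma_{12}+\Gamma_{43}+\Gamma_{56}+\Gamma_{87}).$$

Then $M_0$ is an attractive chain. The MAP configurations are those with $x_1=\dots=x_8$. Call a chain edge *violated* if its ends differ.

We first show that $D_+\le1$. Flipping the right variable of a split pair repairs its edge, makes its $\Gamma$ term zero, and violates at most one other edge. So every configuration descends to one with no split pair.

From there, we can *turn over* a pair by flipping its left variable and then its right variable, having first chosen $x_0$ so that its $\Gamma$ term stays zero. If the edge entering the pair from the left is violated, this never increases the energy. Turning over pairs 2, 3 and 4 in order, as needed, reaches a MAP configuration. From a MAP configuration, turning over all four pairs in order has height 1. Hence $D_+\le1$.

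Next fix $x_0=0$. Let $A$ be the set of configurations in which at least one of the halves $(x_1,\dots,x_4)$ and $(x_5,\dots,x_8)$ is zero. A walk from $\mathbf 0$ to $\mathbf 1$ must leave $A$. Just after it first does so, one half contains a single 1 and the other half is nonzero. By the symmetry $j\mapsto9-j$, suppose that this single 1 is at a position $j\ge5$.

- If $j\in\{5,8\}$, then its pair is split and has $\Gamma=1$. Thus $H\ge3$.
- If $j\in\{6,7\}$, then both edges at $j$ are violated. Since $x_5=0$ and the left half is nonzero, an edge between positions 1 and 5 is also violated. Again $H\ge3$.

So $D_0\ge3$. With the upper bound, this forces $D_+=1$ and $D_0=3$. Now apply Lemma 6 to $\beta H$. □

*Proof of Theorem 8(i).* On $X_0,\dots,X_6$, take

$$H=\big[\Delta_{12}+(1-\Delta_{23})+\Delta_{34}+(1-\Delta_{45})+\Delta_{56}+(1-\Delta_{61})\big]-1+\Gamma_{12}+\Gamma_{34}+\Gamma_{56}.$$

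Deleting $X_0$ and $X_1$ leaves a path, so the model is 2-almost balanced. The bracket counts the violated edges of a 6-cycle with three repulsive edges. It is always odd, so $H\ge0$.

As before, every configuration descends to one with no split pair. Let $(c_1,c_2,c_3)$ be the values of the pairs. The energy is 2 if these are all equal, and 0 otherwise.

If $c_i=c_{i-1}$, with indices modulo 3, then the edge entering pair $i$ is violated. We may then turn over pair $i$ without increasing the energy. This takes a constant triple to a nonconstant one, and links the nonconstant triples in the cycle

$$001\to011\to010\to110\to100\to101\to001.$$

Hence $D_+=0$.

Now fix $x_0=0$. A MAP configuration has exactly one violated edge, and no pair equal to $(1,0)$. A step to another MAP configuration must flip an end of the violated edge. It follows that

$$\{000011,\ 010011,\ 110011\}$$

is a connected component of the set of MAP configurations. Indeed, the only other candidate steps flip $x_3$ in the first or $x_6$ in the last, and each creates a pair $(1,0)$.

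The MAP configuration $001100$ lies outside this component, and all energies are integers. Thus $D_0\ge1$. Apply Lemma 6 to $\beta H$. □

### 8.4. Two gears

*Proof of Theorem 8(ii).* We use variables with values $\pm1$. A constant plus a quadratic form then defines a pairwise model with no singleton potentials.

*One gear.* Let $\omega=e^{\mathrm i\pi/8}$. For $u=(u_0,\dots,u_7)\in\{\pm1\}^8$, put $z(u)=\sum_ju_j\omega^j$. For $\alpha\in\mathbb Z_{16}$, let $u^\alpha$ be the vector for which

$$\{u_j\omega^j:0\le j\le7\}=\{\omega^\alpha,\dots,\omega^{\alpha+7}\}.$$

Call these 16 vectors *aligned*. For $0\le\alpha\le7$, exactly the first $\alpha$ entries of $u^\alpha$ equal $-1$, and $u^{\alpha+8}=-u^\alpha$. Hence $u^0,\dots,u^7$ form a basis of $\mathbb R^8$. Also, $u^\alpha$ and $u^{\alpha'}$ are adjacent iff $\alpha'=\alpha\pm1$.

Let $Q(u)=|z(u^0)|^2-|z(u)|^2$, which vanishes on aligned vectors. Flipping $u_j$ lowers $Q$ by

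$$4-4\,\mathrm{Re}\big(u_j\omega^j\,\overline{z(u)}\big).$$

If all eight real parts are positive, then the eight distinct 16th roots of unity $u_j\omega^j$ lie in an open half-plane. They are then consecutive, so $u$ is aligned. Thus every unaligned $u$ has a flip which lowers $Q$ by at least 4.

*Meshing two gears.* On $\mathbb Z_{16}$, let $\chi(t)=1$ for $t\in\{0,\dots,7\}$, and $\chi(t)=-1$ otherwise. Define a bilinear form $G$ on the basis above by

$$G(u^\alpha,u^\gamma)=\chi(5\alpha-3\gamma).$$

Both sides change sign when 8 is added to $\alpha$ or to $\gamma$. So this identity holds for all $\alpha,\gamma\in\mathbb Z_{16}$. Let $\Lambda\ge1$ be the maximum of $|G(u,v)|$ over sign vectors, and take

$$H(u,v)=\Lambda\big(Q(u)+Q(v)\big)+1-G(u,v).$$

*Every configuration descends to a MAP configuration.* If $u$ or $v$ is unaligned, some flip lowers $H$ by at least $4\Lambda-2\Lambda\ge2$. So every configuration descends to some $(u^\alpha,u^\gamma)$.

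Put $t=5\alpha-3\gamma \bmod 16$. The energy there is 0 if $t\le7$, and 2 otherwise. If $8\le t\le12$, decreasing $\alpha$ by one reaches energy 0. If $t\ge13$, increasing $\alpha$ by one does so.

Hence the MAP configurations are the 128 pairs $(\alpha,\gamma)$ with $t\le7$. All other configurations have energy at least 2, and descend to one of them.

*The MAP configurations form one cycle.* Among these pairs, increasing $\alpha$ by one is possible exactly when $t\le2$. Increasing $\gamma$ by one is possible exactly when $t\ge3$. So each MAP configuration has a unique forward step, and every adjacency between MAP configurations is such a step.

A forward step replaces $t$ by $t+5\bmod 8$. Thus $t$ first returns after eight steps, during which $(\alpha,\gamma)$ advances by $(3,5)$. This element has order 16 in $\mathbb Z_{16}^2$, so the orbit has length 128. The MAP configurations therefore form a single induced cycle, and $D_+=0$.

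*Every root cuts the cycle.* In one circuit, $\alpha$ goes three times around $\mathbb Z_{16}$ and $\gamma$ goes five times around. Each variable of the first gear flips six times, and each variable of the second flips ten times. Clamping any variable therefore leaves three or five separate arcs of MAP configurations. A walk between two of these arcs has height at least 2, so $D_k\ge2$ for every $k$.

Applying Lemma 6 to $\beta H$ gives $\tau_+\le8^{16}$, and $\tau_k\ge8^{-15}e^{2\beta}$ for every $k$. □
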